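# Sharp Rates for Encoder–Decoder Operator Learning via Limiting Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder–decoder kernel method is trained with a finite-resolution kernel, while the regularity of its target is measured with a limiting kernel. Let $\Delta$ be the operator-norm distance between the two integral operators, and let $r$ and $s$ be the source and capacity exponents of the limiting kernel, with $2r+s>1$. We prove that the minimax error from $T$ encoded samples, in excess of the output-encoding error, has order $\Delta^{2\min\{r,1\}}+T^{-2r/(2r+s)}$. Stochastic gradient descent (SGD) preceded by a rank truncation attains this rate for every bounded matrix-valued kernel, without logarithms and without knowledge of $\Delta$. Ordinary SGD pays the additional term $(\Delta/T)^{r/(r+1)}$, which tuning and averaging cannot remove. For smooth isotropic kernels, once the input norm is also recorded, we bound $\Delta$ by the largest discarded covariance eigenvalue instead of the tail sum. For the Gaussian kernel with Gaussian inputs we determine the exact resolution exponent. We also obtain error bounds for fully connected multi-output networks.

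## 1 Introduction

Maps between function spaces are usually learned from finitely many numbers per function. An encoder–decoder method compresses the input, fits a map between Euclidean spaces, and reconstructs the output. The fitted map may be a neural network [2], a kernel estimator [3, 4], or a polynomial [5]. A basic question is how resolution and sample size jointly limit the accuracy.

Shi, Yang and Zhou [1] introduced a framework for this question in which a source condition of order $r$ is imposed on a limiting kernel. Put $\bar r=\min\{r,1\}$. For a scalar kernel times the identity, their main result [1, Theorems 4.1 and 4.2] bounds the error of SGD with regularization parameter $\lambda>0$ by a multiple of
$$
\Delta^{2\bar r}+\lambda^{2\bar r}+\text{output-encoding error}+C_{\rm sgd}\,T^{-\theta},\qquad 0<\theta<1. \tag{1.1}
$$
For $\theta$ near $1$, the coefficient $C_{\rm sgd}$ contains negative powers of $\lambda$. After tuning, the finite-horizon bound has sampling error $T^{-2r/(2r+1)}$ up to a logarithm. They prove that $\Delta^{2\bar r}$ is necessary when $r\le1$. They leave non-diagonal kernels, and with them fully connected multi-output networks, as an open problem [1, Section 6.3].

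More is known when the training kernel itself satisfies the source condition and has eigenvalues $O(j^{-1/s})$. The minimax rate is then $T^{-2r/(2r+s)}$ [6]. Capacity-independent bounds for SGD go back to [7], and the minimax rate was reached with averaging in [8]. Li et al. [9] recently reached it for the last iterate under a fourth-moment condition. Nguyen and Mücke [10] obtained it for spectral methods with operator-valued random features, using the Monte Carlo structure of the approximate kernel. These results do not settle the problem of [1], because closeness in operator norm does not preserve capacity. The finite-resolution kernel may have about $1/\Delta$ spurious eigenvalues of size $\Delta$.

Our contributions are as follows.

We determine both the minimax error and the best worst-case error of SGD. In excess of the output-encoding error, they are
$$
\begin{aligned}
\text{all estimators:}\quad&\Delta^{2\bar r}+T^{-\frac{2r}{2r+s}},\\
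\text{SGD with a diagonal kernel:}\quad&\Delta^{2\bar r}+(\Delta/T)^{\frac r{r+1}}+T^{-\frac{2r}{2r+s}}.
\end{aligned}
$$
The first rate is attained, for arbitrary matrix-valued kernels, by truncating the kernel before running SGD. The lower bounds cover $r>1$. The advantage of truncation is related to the result of Kim et al. [11] that principal component regression dominates monotone spectral filters in well-specified linear regression. Minimax prediction from corrupted covariates is studied in [12].

We next improve the dependence on the input resolution. The estimates in [1] involve the trace of the discarded covariance, which can decay arbitrarily slowly. Ours involve its operator norm, which is always $O(1/d)$ for $d$ principal components. For the Gaussian kernel we show that even the exact value of $\Delta$ gives a suboptimal exponent in (1.1), and we find the optimal one.

Finally, we treat the fully connected networks proposed in [1], assuming only a norm bound on the encoded outputs.

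Sections 2 and 3 fix the setting. Section 4 states the upper and lower bounds, Section 5 treats concrete kernels, and Section 6 treats networks. The main proofs are in Section 7, and the others are in the appendices.

## 2 Mathematical Preliminaries

Let $\mathcal U,\mathcal V$ be real separable Hilbert spaces. The samples $(u_t,v_t)$ are independent copies of $(u,v)$, where
$$
v=\mathcal G^\dagger(u)+\epsilon,\qquad \mathbb E[\epsilon\mid u]=0,\qquad \mathbb E\|\epsilon\|^2\le\sigma^2 .
$$
We write $\rho_u$ for the law of $u$ and $\|\cdot\|_\rho$ for the norm of $L^2(\rho_u;\mathcal V)$. The eigenvalues of a compact positive operator $A$ are $\mu_1(A)\ge\mu_2(A)\ge\cdots$.

**Kernels and integral operators.** All kernels are measurable and positive semidefinite, with separable reproducing kernel Hilbert spaces. Let $K$ be an $\mathcal L(\mathcal V)$-valued kernel with $\|K(u,u)\|\le1$ almost surely. Put $K_uv=K(\cdot,u)v$, and let $S:\mathcal H_K\to L^2(\rho_u;\mathcal V)$ be the inclusion. The integral operator $L_K=SS^*$ and the covariance operator $C=S^*S=\mathbb E K_uK_u^*$ are positive contractions. For a scalar kernel $k$, they have the same nonzero eigenvalues and trace at most $1$.

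**Operator inequalities.** We use two known results.

**Lemma 2.1.**

1. For positive contractions $A,A'$ and $p>0$, we have $\|A^p-A'^p\|\le C_p\|A-A'\|^{\min\{p,1\}}$.
2. (Araki–Yamagami [13].) For Hilbert–Schmidt operators $A,A'$, we have $\|(AA^*)^{1/2}-(A'A'^*)^{1/2}\|_{\rm HS}\le\sqrt2\,\|A-A'\|_{\rm HS}$.

For $p\le1$, part 1 follows from operator monotonicity of $x^p$. For $p>1$, write $A^p=\sum_nc_n(I-A)^n$ and use $\sum_n n|c_n|<\infty$, as in [14].

**Lemma 2.2** (Bernstein inequality). Let $\xi_1,\dots,\xi_N$ be i.i.d. positive Hilbert–Schmidt operators. Suppose that $\|\xi_1\|\le D$, $\|\mathbb E\xi_1\|\le1$ and $\operatorname{Tr}\mathbb E\xi_1\le D$, where $D\ge1$. There is an absolute constant $c$ such that, for $y\ge1$, with probability at least $1-2e^{-y}$,
$$
\Big\|\frac1N\sum_i\xi_i-\mathbb E\xi_1\Big\|\le c(\mathfrak b+\sqrt{\mathfrak b}),\qquad \mathfrak b=\frac{Dy\log(4eD)}N .
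$$

This is [15, Theorem 27], applied with the variance bound $\mathbb E\xi_1^2\preceq D(\mathbb E\xi_1+\Pi_0)$, where $\Pi_0$ is any rank-one orthogonal projection.

## 3 Lifted Kernels and Limiting Kernels

We follow the construction in [1]. The encoders are $\mathcal E_1:\mathcal U\to\mathbb R^{d_1}$ and a linear map $\mathcal E_2:\mathcal V\to\mathbb R^{d_2}$ with $\mathcal E_2\mathcal E_2^*=I$. Put $P=\mathcal E_2^*\mathcal E_2$. A matrix-valued kernel $\widetilde K$ on encoded inputs lifts to
$$
K(u,u')=\mathcal E_2^*\widetilde K(\mathcal E_1u,\mathcal E_1u')\mathcal E_2 .
$$
We call $K$ *diagonal* if $K=kP$ for a scalar kernel $k$.

Let $k_\infty$ be the limiting scalar kernel, with integral operator $L_\infty$. After a common rescaling, we assume that $\|K(u,u)\|\le1$ almost surely and $\operatorname{Tr}L_\infty\le1$. The kernel discrepancy is
$$
\Delta=\|L_K-L_\infty\otimes P\|\le1 .
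$$
For diagonal kernels it equals $\|L_k-L_\infty\|$, the quantity used in [1].

**Assumption 1.** $\mathcal G^\dagger=(L_\infty^r\otimes I)g$ for some $r>0$ and $\|g\|_\rho\le B$.

**Assumption 2.** For some $s\in(0,1]$ with $2r+s>1$, we have $\mu_j(L_\infty)\le Qj^{-1/s}$ for all $j$. Moreover, $\mathbb E[\|\epsilon\|^2\mid u]\le\sigma^2$ almost surely.

Assumption 1 is the source condition of [1]. Neither assumption involves the encoders. Define the *source defect*
$$
\delta=\inf\{\|P\mathcal G^\dagger-L_K^rh\|_\rho:\ \|h\|_\rho\le B\}.
$$
Since $P\mathcal G^\dagger=(L_\infty\otimes P)^rg$, the choice $h=g$ and Lemma 2.1 give
$$
\delta\le C_rB\,\Delta^{\bar r}. \tag{3.1}
$$
Section 5 shows that $\delta$ can be much smaller than this bound.

Every estimator $\mathcal G$ with values in $\operatorname{ran}P$ satisfies
$$
\mathbb E\|\mathcal G-\mathcal G^\dagger\|_\rho^2=\underbrace{\|(I-P)\mathcal G^\dagger\|_\rho^2}_{\text{output-encoding error}}+\operatorname{Err}(\mathcal G),\qquad \operatorname{Err}(\mathcal G):=\mathbb E\|\mathcal G-P\mathcal G^\dagger\|_\rho^2 .
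$$
It therefore suffices to study $\operatorname{Err}$.

## 4 Error Analysis for Kernel SGD

Unregularized SGD on the encoded data lifts to
$$
\mathcal G_1=0,\qquad \mathcal G_{t+1}=\mathcal G_t-\eta_tK_{u_t}\big(\mathcal G_t(u_t)-v_t\big). \tag{4.1}
$$
We use the power-decay schedules of [9],
$$
\eta_t=\frac1{\tau T}\Big(\frac{T-t+1}T\Big)^q,\qquad 1\le t\le T, \tag{4.2}
$$
with $0<\tau\le1$ and $q\ge0$. Under Assumption 2, we fix $q$ and define $\tau_*$ by
$$
q+1>\max\{1/s,\ 1/(2r)\},\qquad \tau_*=T^{-1/(2r+s)} .
$$
Implicit constants depend only on $r,s,q,B,Q,\sigma$, and in Sections 5 and 6 on the fixed parameters introduced there. They never depend on $T,\Delta,d_1,d_2$. Throughout, $T$ exceeds a threshold depending only on $r$ and $s$.

### 4.1 Upper Bounds

The first theorem uses only the source and noise assumptions of [1]. It removes the diagonal structure, the regularization term and the logarithm from their finite-horizon bound.

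**Theorem 4.1.** Suppose that Assumption 1 holds, and let $K$ be any lifted matrix-valued kernel. With $\eta_t=T^{-2r/(2r+1)}$,
$$
\operatorname{Err}(\mathcal G_{T+1})\lesssim\delta^2+T^{-\frac{2r}{2r+1}}\lesssim\Delta^{2\bar r}+T^{-\frac{2r}{2r+1}} .
$$

The second describes how much SGD gains from the capacity of the limiting kernel.

**Theorem 4.2.** Suppose that Assumptions 1 and 2 hold and $K=kP$. Use the step sizes (4.2).

1. With $\tau=\max\{\tau_*,(\Delta/T)^{1/(2r+2)}\}$,
$$
\operatorname{Err}(\mathcal G_{T+1})\lesssim\delta^2+(\Delta/T)^{\frac r{r+1}}+T^{-\frac{2r}{2r+s}} .
$$
Here $\Delta$ may be replaced throughout by any upper bound for it in $(0,1]$.

2. If also $\mu_j(L_k)\lesssim j^{-1/s}$, then $\tau=\tau_*$ gives $\operatorname{Err}(\mathcal G_{T+1})\lesssim\delta^2+T^{-2r/(2r+s)}$.

To remove the middle term for every kernel, we use the following procedure, which we call *rank-truncated SGD*.

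1. Let $k(u,u')=\widetilde K(\mathcal E_1u,\mathcal E_1u')_{11}$.
2. From $T$ further independent inputs $u_i'$, form $\widehat C=T^{-1}\sum_ik_{u_i'}\otimes k_{u_i'}$.
3. Let $\Pi$ project onto the leading $n=\lceil\tau_*^{-s\max\{r,1\}}\rceil$ eigenvectors of $\widehat C$, or onto its range if its rank is smaller. Put $\hat k(u,u')=\langle\Pi k_u,\Pi k_{u'}\rangle$.
4. Run (4.1)–(4.2) with the kernel $\hat kP$ and $\tau=\tau_*$. Return the last iterate $\widehat{\mathcal G}$.

Steps 2 and 3 are kernel PCA. The procedure uses at most $2T$ samples, and only their encodings.

**Theorem 4.3.** Suppose that Assumptions 1 and 2 hold, and let $K$ be any lifted matrix-valued kernel. Then
$$
\mathbb E\|\widehat{\mathcal G}-\mathcal G^\dagger\|_\rho^2-\|(I-P)\mathcal G^\dagger\|_\rho^2\ \lesssim\ \Delta^{2\bar r}+T^{-\frac{2r}{2r+s}} .
$$

**Discussion of Theorem 4.3.** The rank and the step sizes depend only on $T,r,s$, so one tuning serves every resolution. When $s<1$, the sampling error is smaller than that of (1.1) by a power of $T$. No fourth moment of the features or the noise is assumed beyond boundedness of the kernel.

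If the horizon is unknown, one can restart on blocks of doubling length and report the output of the last completed block. At time $t$ that block has length at least $t/4$. Theorems 4.1 and 4.3 then hold with $t$ in place of $T$.

### 4.2 Lower Bounds

For $0<\Delta\le1$, let $\mathcal P(\Delta)$ be the class of scalar-output problems ($\mathcal V=\mathbb R$, $P=1$) that have discrepancy at most $\Delta$ and satisfy Assumptions 1 and 2 with $B=Q=\sigma=1$. An estimator receives $T$ encoded samples and returns a function of the encoded input. It may know $\rho_u$, the encoder and both kernels.

**Theorem 4.4.** Let $r>0$, $0<s\le1$ and $2r+s>1$.

1. Every estimator $\mathcal G$ satisfies
$$
\sup_{\mathcal P(\Delta)}\operatorname{Err}(\mathcal G)\gtrsim\Delta^{2\bar r}+T^{-\frac{2r}{2r+s}} .
$$

2. Consider the recursion
$$
\mathcal G_1=0,\qquad\mathcal G_{t+1}=(1-\eta_t\lambda_t)\mathcal G_t-\eta_t\big(\mathcal G_t(u_t)-v_t\big)k_{u_t},
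$$
with any deterministic $\eta_t,\lambda_t\ge0$ such that $\eta_t(1+\lambda_t)\le1$. Every deterministic convex combination $\mathcal G$ of $\mathcal G_1,\dots,\mathcal G_{T+1}$ satisfies
$$
\sup_{\mathcal P(\Delta)}\operatorname{Err}(\mathcal G)\gtrsim\Delta^{2\bar r}+(\Delta/T)^{\frac r{r+1}}+T^{-\frac{2r}{2r+s}} .
$$

Thus Theorem 4.3 is minimax optimal, and Theorem 4.2(1) is optimal among these SGD methods, which include those of [1]. The two rates differ polynomially for some $\Delta$ whenever $s<1$ and $r<2-s$, as the choice $\Delta=\tau_*^{\max\{r,1\}}$ shows.

For example, let $r=s=1/2$ and $\Delta=T^{-2/3}$. The tuned bound (1.1) is $T^{-1/2}$ up to a logarithm, the best error of SGD is $T^{-5/9}$, and the minimax error is $T^{-2/3}$.

## 5 Isotropic Kernels and Orthogonal Encoders

Suppose that $\mathbb E\|u\|^2<\infty$. Let $x$ be the orthogonal projection of $u$ onto a fixed $d$-dimensional subspace, and put
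$$
w=u-x,\qquad \mathfrak e=\mathbb E\|w\|^2,\qquad \chi=\|\mathbb E\,w\otimes w\|\le\mathfrak e .
$$
The estimates in [1] are $\Delta\lesssim\mathfrak e^{1/2}$ for Lipschitz radial kernels and neural tangent kernels (NTKs), and $\Delta\lesssim\mathfrak e$ for dot product kernels.

### 5.1 Isotropic Kernels

Consider limiting kernels of the form
$$
k_\infty(u,u')=\sum_{n\ge0}A_n(\|u\|,\|u'\|)\langle u,u'\rangle^n,
$$
where each $A_n$ is a positive semidefinite kernel on $[0,\infty)$. Assume that, almost surely at $t=\|u\|$,
$$
\sum_{n\ge0}A_n(t,t)t^{2n}\le1,\qquad\sum_{n\ge1}nA_n(t,t)t^{2n-2}\le\Lambda. \tag{5.1}
$$
Up to normalization, this class includes the following kernels (see Appendix A):

- polynomial and exponential dot product kernels on a ball;
- radial kernels $\int e^{-b\|u-u'\|^2}d\pi(b)$ with $\int(1+b)\,d\pi(b)<\infty$;
- the limiting NTK of [1] on a ball.

Encode $u$ by the $d+1$ numbers $(x,\|u\|)$, and set
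$$
k^+(u,u')=\sum_{n\ge0}A_n(\|u\|,\|u'\|)\langle x,x'\rangle^n .
$$
For a dot product kernel the norm is not needed, and $k^+$ is the kernel used in [1].

**Theorem 5.1.** Under (5.1), we have $0\preceq L_\infty-L_{k^+}\preceq\Lambda\chi I$. If Assumptions 1 and 2 hold, then SGD with kernel $k^+P$ and $\tau=\tau_*$ satisfies
$$
\operatorname{Err}(\mathcal G_{T+1})\lesssim\chi^{2\bar r}+T^{-\frac{2r}{2r+s}} .
$$

If the subspace is spanned by leading eigenvectors of $\mathbb E\,u\otimes u$, then $\chi\le\mathbb E\|u\|^2/(d+1)$. The input-side error is then $O(d^{-2\bar r})$, however slowly $\mathfrak e$ decays. For Gaussian inputs, related truncation bounds follow from Poincaré inequalities [16]. Theorem 5.1 requires no such property of $\rho_u$.

### 5.2 The Gaussian Kernel

For the Gaussian kernel we can keep the encoder and the kernel of [1] unchanged.

**Theorem 5.2.** Let $k_\infty(u,u')=e^{-b\|u-u'\|^2}$ and $k(u,u')=e^{-b\|x-x'\|^2}$.

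1. Under Assumptions 1 and 2, SGD with kernel $kP$ and $\tau=\tau_*$ satisfies
$$
\operatorname{Err}(\mathcal G_{T+1})\lesssim\chi^{2\bar r}+\big(\operatorname{Var}\|w\|^2\big)^{\min\{2r,1\}}+T^{-\frac{2r}{2r+s}} .
$$

2. Suppose that $u$ has independent coordinates $u^{(j)}\sim\mathcal N(0,j^{-\vartheta})$ with $\vartheta>1$, and that $x$ retains the first $d$. Then the eigenvalue condition in Assumption 2 holds for every $s>1/\vartheta$, and the first two terms above sum to order
$$
d^{-\min\{2r\vartheta,\ 2\vartheta-1\}} .
$$
No estimator that is a function of $x$ has worst-case error of smaller order over the targets in Assumption 1. Moreover, $\Delta\gtrsim d^{1-\vartheta}$.

For $\vartheta=2$ and $r=1/2$, the estimates of [1] give an input-side error of $d^{-1/2}$. Inserting the exact $\Delta$ in (1.1) gives at best $d^{-1}$. The true order is $d^{-2}$.

## 6 Fully Connected Networks in the NTK Regime

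Consider the network proposed in [1, Section 6.3],
$$
F_\Theta(z)=\frac1{\sqrt M}\sum_{j=1}^Ma_j\,\varsigma(b_j^\top z),\qquad z=(\mathcal E_1u,\gamma),\quad a_j\in\mathbb R^{d_2},
$$
where $M$ is even and $\gamma>0$ scales the biases. For $j\le M/2$, initialize $a_j$ uniformly on $\{\pm1\}^{d_2}$ and $b_j\sim\mathcal N(0,I_{d_1})\times\{0\}$, all independently. Set $(a_{j+M/2},b_{j+M/2})=(-a_j,b_j)$. All parameters are trained by SGD on $\frac12\|F_\Theta(z_t)-\mathcal E_2v_t\|^2$, and $\mathcal G_t^{\rm NN}(u)=\mathcal E_2^*F_{\Theta_t}(z)$.

**Assumption 3.** We have $|\varsigma|,|\varsigma'|,|\varsigma''|\le C_\varsigma$. Almost surely, $\|z\|\le R$ and $\|\mathcal E_2v\|\le Y$.

Put $\kappa^2=2C_\varsigma^2(1+R^2)$. The infinite-width NTK is $k^{\rm NTK}P$, where
$$
k^{\rm NTK}(u,u')=\mathbb E_{b_1}\big[\varsigma(b_1^\top z)\varsigma(b_1^\top z')+z^\top z'\,\varsigma'(b_1^\top z)\varsigma'(b_1^\top z')\big].
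$$
In this section $k_\infty$ is any kernel with $\operatorname{Tr}L_\infty\le\kappa^2$, such as the limiting NTK of [1]. Put $\Delta_0=\|L_{k^{\rm NTK}}-L_\infty\|$.

**Theorem 6.1.** Suppose that Assumptions 1 and 3 hold. Let $\tau=T^{-1/(2r+1)}$ and $y\ge1$, and use the constant step size $(\kappa^2\tau T)^{-1}$. There is a constant $C_0=C_0(C_\varsigma,R,Y)$ such that, if $M\ge C_0d_2(\tau^{-2}+y\log(2d_2))$, then with probability at least $1-4e^{-y}$ over the initialization,
$$
\operatorname{Err}(\mathcal G^{\rm NN}_{T+1})\lesssim\Delta_0^{2\bar r}+\Big(\frac{d_2y\log(2d_2)}M\Big)^{\bar r}+\frac{d_2\tau^{-3}}M+T^{-\frac{2r}{2r+1}} .
$$

The result of [1] uses $d_2$ separate subnetworks and requires square-summable coordinatewise bounds on the outputs. With $M$ hidden units in total, its finite-width term is $d_2\lambda^{-6}/M$, and the above sampling rate requires $\lambda\lesssim\tau$. We do not claim that our width is optimal. Width bounds for other architectures and training methods appear in [10, 17].

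## 7 Proofs for Section 4

### 7.1 Estimation of the Error for a Given Kernel

Put $\alpha=1/(q+1)$ and $\varphi(z)=\min\{z^2,z^\alpha\}$. The function $\varphi$ is increasing and satisfies $\varphi(z+z')\le4\varphi(z)+4\varphi(z')$. The following estimate combines the martingale expansion of [7] with the covariance comparison of [8, 18].

**Proposition 7.1.** Suppose that Assumption 1 holds, and use (4.1)–(4.2) with any $q\ge0$. Let $\eta=(\tau T)^{-1}$ and $\ell=\log(e/\tau)$. There is $c_0=c_0(r)\in(0,1/4]$ such that, if $\eta\ell\le c_0$, then
$$
\operatorname{Err}(\mathcal G_{T+1})\lesssim\delta^2+\tau^{2r}+\eta. \tag{7.1}
$$
If moreover $K=kP$ and $\mathbb E[\|\epsilon\|^2\mid u]\le\sigma^2$, then
$$
\operatorname{Err}(\mathcal G_{T+1})\lesssim\delta^2+\tau^{2r}+\frac\ell T+\frac1T\sum_j\varphi\big(\mu_j(L_k)/\tau\big). \tag{7.2}
$$

*Proof.* Since $K_u=K_uP$, we may replace $\mathcal G^\dagger$ by $f=P\mathcal G^\dagger$ and $\epsilon$ by $P\epsilon$. Define
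$$
a_t=\sum_{i\le t}\eta_i,\qquad p_{i,t}(x)=\prod_{i<j\le t}(1-\eta_jx),\qquad c_{i,t}=\frac{\eta_i^2}{1+a_t-a_i}.
$$
Then $\eta_i\le\eta\le1$ and $\alpha/\tau\le a_T\le1/\tau$. Comparison with $\int_0^{a_t}(1+x)^{-1}dx\le\ell$ gives
$$
\sum_{i\le t}\frac{\eta_i}{1+a_{i-1}}\le2\ell,\qquad\sum_{i\le t}c_{i,t}\le2\eta\ell. \tag{7.3}
$$
Since $xe^{-2ax}\le(1+a)^{-1}$ for $x\in[0,1]$ and $a\ge0$, we also have
$$
\eta_i^2\|p_{i,t}(L_K)S\|^2\le c_{i,t}. \tag{7.4}
$$

Write $\mathcal G_t=X_t+Z_t$, where $X_t$ and $Z_t$ follow (4.1) with labels $f(u_t)$ and $\epsilon_t$, respectively. Given the inputs, $X_t$ is fixed and $Z_t$ has mean zero. Hence $\operatorname{Err}(\mathcal G_t)=R_t+N_t$, where $R_t=\mathbb E\|X_t-f\|_\rho^2$ and $N_t=\mathbb E\|Z_t\|_\rho^2$.

**The noiseless part.** The variables
$$
W_t=S^*(SX_t-f)-K_{u_t}\big(X_t(u_t)-f(u_t)\big)
$$
are martingale differences in $\mathcal H_K$, and $\mathbb E\|W_t\|_K^2\le R_t$. Moreover,
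$$
SX_{t+1}-f=-p_{0,t}(L_K)f+\sum_{i\le t}\eta_ip_{i,t}(L_K)SW_i .
$$
Use the definition of $\delta$, the bound $x^re^{-ax}\lesssim(1+a)^{-r}$ on $[0,1]$, and (7.4). For $0\le t\le T$, this gives
$$
R_{t+1}\le C_1\big(\delta^2+(1+a_t)^{-2r}\big)+\sum_{i\le t}c_{i,t}R_i. \tag{7.5}
$$

For $D\ge0$, let $\omega(a)=\delta^2+(1+a)^{-2r}+D/(1+a)$. We split the indices $i\le t$ into two groups.

- If $a_i\ge a_t/2$, then $1+a_{i-1}\ge(1+a_t)/4$, so $\omega(a_{i-1})\le4^{\max\{2r,1\}}\omega(a_t)$.
- If $a_i<a_t/2$, then $c_{i,t}\le2\eta\eta_i/(1+a_t)$. Also $(1+a_{i-1})\omega(a_{i-1})\le1+(1+a_t)\omega(a_t)$, because $(1+a)^{1-2r}$ is either increasing or at most $1$.

By (7.3),
$$
\sum_{i\le t}c_{i,t}\,\omega(a_{i-1})\le C_2\eta\ell\Big(\omega(a_t)+\frac1{1+a_t}\Big),
$$
where $C_2\ge1$ depends only on $r$. Choose $c_0=1/(4C_2)$ and $D=4C_2\eta\ell$. The right side is then at most $\omega(a_t)/2$. Induction in (7.5) yields $R_{t+1}\le2C_1\omega(a_t)$, and hence
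$$
R_{T+1}\lesssim\delta^2+\tau^{2r}+\ell/T. \tag{7.6}
$$

**The noise for a general kernel.** We have
$$
Z_{t+1}=(I-\eta_tC)Z_t+\eta_tK_{u_t}\epsilon_t+\eta_tW_t',\qquad W_t'=CZ_t-K_{u_t}Z_t(u_t).
$$
Both $K_{u_t}\epsilon_t$ and $W_t'$ are martingale differences. Their cross-covariance vanishes because $\mathbb E[\epsilon_t\mid u_t]=0$, and $\mathbb E\|W_t'\|_K^2\le N_t$. Let $g_t(x)=\sum_{i\le t}\eta_i^2x\,p_{i,t}(x)^2$. Unrolling the recursion gives
$$
N_{t+1}\le\mathbb E\langle K_u\epsilon,g_t(C)K_u\epsilon\rangle_K+\sum_{i\le t}c_{i,t}N_i .
$$
On $[0,1]$, telescoping gives
$$
g_t(x)\le\eta\sum_{i\le t}\eta_ix\,p_{i,t}(x)=\eta\big(1-p_{0,t}(x)\big)\le\eta .
$$
Therefore $N_{t+1}\le\eta\sigma^2+\frac12\max_{i\le t}N_i$, so $N_{T+1}\le2\eta\sigma^2$. Since $\ell/T\le\eta$, this and (7.6) prove (7.1).

**The noise for a diagonal kernel.** Now let $C=\mathbb E\,k_u\otimes k_u$ act on $\mathcal H_k$. Let $Z_t^j\in\mathcal H_k$ be the coordinates of $Z_t$ in an orthonormal basis of $\operatorname{ran}P$. Put $\Sigma_t=\sum_j\mathbb E\,Z_t^j\otimes Z_t^j$ and $H_t=I-\eta_tk_{u_t}\otimes k_{u_t}$. The conditional noise bound gives
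$$
\Sigma_{t+1}\preceq\mathbb E[H_t\Sigma_tH_t]+\eta_t^2\sigma^2C .
$$
Since $\mathbb EH_t^2\preceq\mathbb EH_t=I-\eta_tC$, induction gives $\Sigma_t\preceq\eta\sigma^2I$. In particular, $\langle k_u,\Sigma_tk_u\rangle\le\sigma^2$. Next,
$$
\mathbb E[H_t\Sigma_tH_t]=(I-\eta_tC)\Sigma_t(I-\eta_tC)+\eta_t^2\Big(\mathbb E\big[\langle k_u,\Sigma_tk_u\rangle\,k_u\otimes k_u\big]-C\Sigma_tC\Big).
$$
Consequently $\Sigma_{t+1}\preceq(I-\eta_tC)\Sigma_t(I-\eta_tC)+2\sigma^2\eta_t^2C$, and
$$
N_{T+1}=\operatorname{Tr}(C\Sigma_{T+1})\le2\sigma^2\sum_j\mu_j(L_k)\,g_T\big(\mu_j(L_k)\big).
$$

It remains to show that $xg_T(x)\lesssim\varphi(z)/T$ for $z=x/\tau$. Clearly $xg_T(x)\le T\eta^2x^2=z^2/T$. For $m=T-i+1$, we have $a_T-a_{i-1}\ge\alpha\tau^{-1}(m/T)^{q+1}$. Hence
$$
xg_T(x)\le\frac{e^2z^2}{T^2}\sum_{m=1}^T\Big(\frac mT\Big)^{2q}e^{-2\alpha z(m/T)^{q+1}}
\le\frac{e^2z^2}T\int_0^\infty y^{2q}e^{-2\alpha z(y/2)^{q+1}}dy\lesssim\frac{z^\alpha}T .
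$$
The second inequality uses $y/2\le m/T\le y$ for $y\in[m/T,(m+1)/T]$. Together with (7.6), this proves (7.2). ∎

### 7.2 Proofs of the Theorems in Subsection 4.1

*Proof of Theorem 4.1.* Take $q=0$ and $\tau=T^{-1/(2r+1)}$. Then $\eta=\tau^{2r}$ and $\eta\ell\to0$. Apply (7.1) and (3.1). ∎

Under Assumption 2, the condition $\eta\ell\le c_0$ holds for all $\tau\in[\tau_*,1]$ once $T$ is large, because $2r+s>1$. Since $\alpha<s<2$, splitting the following sum at $j=\tau^{-s}$ gives
$$
\frac\ell T+\frac1T\sum_j\varphi(j^{-1/s}/\tau)\lesssim\frac{\tau^{-s}}T\le\tau^{2r},\qquad\tau_*\le\tau\le1. \tag{7.7}
$$

*Proof of Theorem 4.2.* Part 2 follows from (7.2) and (7.7).

For part 1, Weyl's inequality gives $\mu_j(L_k)\le\mu_j(L_\infty)+\Delta$. Every eigenvalue $\mu_j(L_k)\ge2\Delta$ is therefore at most $2Qj^{-1/s}$, and (7.7) controls the contribution of these eigenvalues. For the others, $\operatorname{Tr}L_k\le1$ gives
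$$
\sum_{\mu_j(L_k)<2\Delta}\varphi\big(\mu_j(L_k)/\tau\big)\le\frac{2\Delta}{\tau^2}.
$$
Thus $\operatorname{Err}(\mathcal G_{T+1})\lesssim\delta^2+\tau^{2r}+\Delta/(\tau^2T)$. Substituting the stated $\tau$ completes the proof. ∎

*Proof of Theorem 4.3.* Compressing $L_K-L_\infty\otimes P$ to the first output coordinate shows that $\|L_k-L_\infty\|\le\Delta$. Let $S$ and $C$ be the operators associated with $k$. Put $\tau=\tau_*$ and $\nu=\tau^{\max\{r,1\}}$, so that $n=\lceil\nu^{-s}\rceil$ and $\nu^{2\bar r}=\tau^{2r}$.

**Discrepancy after truncation.** This step follows the subspace estimate of [19]. Apply Lemma 2.2 to
$$
\xi_i=(C+\nu)^{-1/2}(k_{u_i'}\otimes k_{u_i'})(C+\nu)^{-1/2},
$$
with $D=1/\nu$ and $y=\log T$. Since $\max\{r,1\}<2r+s$, the product $\nu T$ is a positive power of $T$. For large $T$, the deviation is therefore at most $1/2$ outside an event of probability $2/T$. Off that event,
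$$
C\preceq2\widehat C+\nu I,\qquad\widehat C\preceq\tfrac32C+\tfrac12\nu I .
$$
Since $L_{\hat k}=S\Pi S^*$,
$$
\|L_k-L_{\hat k}\|=\|(I-\Pi)C(I-\Pi)\|\le2\mu_{n+1}(\widehat C)+\nu\le3\mu_{n+1}(C)+2\nu\le3\Delta+(3Q+2)\nu .
$$
By (3.1), the source defect $\hat\delta$ of $\hat kP$ satisfies $\hat\delta^2\lesssim\Delta^{2\bar r}+\tau^{2r}$.

**Variance after truncation.** The operator $L_{\hat k}\preceq L_k$ has rank at most $n$, and $\mu_j(L_{\hat k})\le Qj^{-1/s}+\Delta$. Since $\alpha\le2\bar r\le2$, we have $\varphi(z)\le z^{2\bar r}$. By (7.7),
$$
\frac1T\sum_j\varphi\big(\mu_j(L_{\hat k})/\tau\big)\lesssim\tau^{2r}+\frac n{T\tau^{2\bar r}}\,\Delta^{2\bar r}.
$$
Moreover,
$$
\frac n{T\tau^{2\bar r}}\le2\tau^{2r+s-s\max\{r,1\}-2\bar r}\le2,
$$
because the exponent equals $0$ for $r\le1$ and $(2-s)(r-1)$ for $r>1$.

Now condition on the inputs $u_i'$. Off the exceptional event, (7.2) gives the claimed bound. On that event, $\hat k(u,u)\le1$ and $\hat\delta\le B$ still hold, so (7.1) bounds the conditional error by a constant. Its contribution is $O(1/T)=O(\tau^{2r})$. ∎

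### 7.3 Proof of Theorem 4.4

The classes $\mathcal P(\Delta)$ increase with $\Delta$, so we may assume that $\Delta\le2^{-1/s}$. Below, the $\xi_j$ are independent uniform signs, and the noise is an independent standard Gaussian.

**The discrepancy term.** Take $\mathcal U=\mathbb R^2$, encode the first coordinate, and use linear kernels.

For $r\le1$, we use the construction of [1, Theorem 4.3] with $u=(0,\sqrt\Delta\,\xi_2)$ and $\mathcal G^\dagger=\Delta^r\xi_2$. Every function of the encoded input has error at least $\Delta^{2r}$.

For $r>1$, take $u=\frac12(\xi_1,\sqrt\Delta(\xi_1+\xi_2))$. In the orthonormal system $\xi_1,\xi_2$,
$$
L_\infty=\frac14\begin{pmatrix}1+\Delta&\Delta\\ \Delta&\Delta\end{pmatrix},\qquad L_k=\frac14\begin{pmatrix}1&0\\0&0\end{pmatrix}.
$$
The discrepancy is $\Delta/2$, and $\mu_2(L_\infty)\le\Delta/4$. Let $\mu$ be the leading eigenvalue, with unit eigenvector $(c_1,c_2)$. Then $1+\Delta\le4\mu\le1+2\Delta$ and $c_2=\Delta c_1/(4\mu-\Delta)$, so $c_2^2\ge\Delta^2/8$. The target $\mu^r(c_1\xi_1+c_2\xi_2)$ is admissible. Its squared distance from every function of $\xi_1$ is at least $\mu^{2r}c_2^2\gtrsim\Delta^2$.

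**The sampling term.** Let $n=\lceil T^{s/(2r+s)}\rceil$, $\mu=n^{-1/s}$ and $u=\sqrt\mu\,(\xi_1,\dots,\xi_n)$. Use the identity encoder, and let $k=k_\infty$ be linear. The targets
$$
\mu^rn^{-1/2}\sum_j\zeta_j\xi_j,\qquad\zeta\in\{\pm1\}^n,
$$
are admissible. Two sign vectors differing in one place give sample laws with Kullback–Leibler divergence $2T\mu^{2r}/n\le2$. By Assouad's lemma [20, Theorem 2.12], any estimator of $\zeta$ has worst-case expected Hamming loss at least $e^{-2}n/4$. Estimate $\zeta_j$ by the sign of $\langle\mathcal G,\xi_j\rangle_\rho$. Each wrong sign costs at least $\mu^{2r}/n$, so the worst-case error is $\gtrsim\mu^{2r}\asymp T^{-2r/(2r+s)}$. This proves part 1.

**The additional term for SGD.** Put $\tau=(\Delta/T)^{1/(2r+2)}$, which is at most $1/2$ for large $T$. By part 1, it remains to prove a lower bound of order $\tau^{2r}$. If $\tau<\Delta$, this follows from $\tau^{2r}\le\Delta^{2\bar r}$. Assume therefore that $\tau\ge\Delta$.

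Let $N=\lfloor1/(2\Delta)\rfloor\ge1/(4\Delta)$. Take $u=(\xi_0,\dots,\xi_N)$ with the identity encoder, and
$$
k_\infty=\tau\xi_0\xi_0',\qquad k=k_\infty+\Delta\sum_{j=1}^N\xi_j\xi_j',\qquad\mathcal G^\dagger=\tau^r\xi_0 .
$$
This problem belongs to $\mathcal P(\Delta)$. Write $\mathcal G=\sum_{m=0}^T\beta_m\mathcal G_{m+1}$ with $\beta_m\ge0$. With $H_i=(1-\eta_i\lambda_i)I-\eta_ik_{u_i}\otimes k_{u_i}$,
$$
\mathcal G=\sum_{t=1}^T\eta_tv_t\sum_{m\ge t}\beta_mH_m\cdots H_{t+1}k_{u_t}.
$$
Define
$$
\pi_t(x)=\eta_t\sum_{m\ge t}\beta_m\prod_{t<i\le m}\big(1-\eta_i(\lambda_i+x)\big),\qquad F=\tau\sum_t\pi_t(\tau).
$$
Each $\pi_t$ is nonnegative and nonincreasing on $[0,1]$. Independence of the samples gives
$$
\mathbb E\langle\mathcal G,\xi_0\rangle_\rho=\tau^rF,\qquad
\mathbb E\big[\langle\mathcal G,\xi_j\rangle_\rho\,\epsilon_t\xi_j(u_t)\big]=\Delta\pi_t(\Delta)\quad(1\le j\le N).
$$
For fixed $j$, the random variables $\epsilon_t\xi_j(u_t)$, $t\le T$, are orthonormal. Bessel's inequality, Cauchy–Schwarz and $\Delta\le\tau$ yield
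$$
\mathbb E\langle\mathcal G,\xi_j\rangle_\rho^2\ge\Delta^2\sum_t\pi_t(\Delta)^2\ge\frac{\Delta^2F^2}{\tau^2T}.
$$
Since $\Delta/(\tau^2T)=\tau^{2r}$, summing over the coordinates gives
$$
\operatorname{Err}(\mathcal G)\ge\tau^{2r}\big((1-F)^2+F^2/4\big)\ge\tau^{2r}/5 .
$$
This proves part 2. ∎

## Appendix A. Proofs for Section 5

**Verification of (5.1).** For a dot product kernel, the $A_n$ are its Taylor coefficients. For a radial kernel, take
$$
A_n(t,t')=\int e^{-bt^2}e^{-bt'^2}\frac{(2b)^n}{n!}\,d\pi(b).
$$
The two sums in (5.1) equal $\int d\pi$ and $2\int b\,d\pi(b)$.

For the NTK, let $c_n(t)$ be the normalized Hermite coefficients of $\varsigma(t\,\cdot)$. By the standard Hermite expansion, the first NTK term has $A_n(t,t')=c_n(t)c_n(t')/(tt')^n$, with $A_n(0,\cdot)=0$ for $n\ge1$. Its two sums are at most $\mathbb E\varsigma(tZ)^2$ and $\mathbb E\varsigma'(tZ)^2$, where $Z\sim\mathcal N(0,1)$. The same expansion applies to $\varsigma'$. Multiplying it by $\langle u,u'\rangle+\gamma^2$ preserves the required form and keeps both sums bounded on a ball.

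*Proof of Theorem 5.1.* Since $\langle u,u'\rangle-\langle x,x'\rangle=\langle w,w'\rangle$, we have $k_\infty-k^+=\langle w,w'\rangle\,\psi$, where
$$
\psi(u,u')=\sum_{n\ge1}A_n(\|u\|,\|u'\|)\sum_{j=0}^{n-1}\langle u,u'\rangle^j\langle x,x'\rangle^{n-1-j}.
$$
By the Schur product theorem, $\psi$ is positive semidefinite, and (5.1) gives $\psi(u,u)\le\Lambda$. Write $\psi(u,u')=\sum_i\psi_i(u)\psi_i(u')$. Every scalar $h\in L^2(\rho_u)$ satisfies $\|\mathbb E[hw]\|^2\le\chi\|h\|_\rho^2$. Hence
$$
0\le\langle f,(L_\infty-L_{k^+})f\rangle_\rho=\sum_i\|\mathbb E[f\psi_iw]\|^2\le\chi\sum_i\|f\psi_i\|_\rho^2\le\Lambda\chi\|f\|_\rho^2 .
$$
In particular, $\mu_j(L_{k^+})\le\mu_j(L_\infty)$. Apply Theorem 4.2(2) and (3.1). ∎

*Proof of Theorem 5.2.*

**The source defect.** Put $m(u)=e^{-b\|w\|^2}$, $m_0=e^{-b\mathfrak e}$ and $V=\operatorname{Var}\|w\|^2$. Then $k^+(u,u')=m(u)m(u')k(u,u')$. Thus $L_{k^+}=(mS)(mS)^*$, where $S$ is the inclusion of $\mathcal H_k$ and $m$ acts by multiplication. Since $k(u,u)=1$,
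$$
\|(m-m_0)S\|_{\rm HS}^2=\mathbb E(m-m_0)^2\le b^2V .
$$
Lemma 2.1(2) gives $\|L_{k^+}^{1/2}-m_0L_k^{1/2}\|\le b\sqrt{2V}$. Theorem 5.1 gives $\|L_\infty-L_{k^+}\|\le2b\chi$. Applying Lemma 2.1(1) to these two bounds with exponents $2r$ and $r$, respectively, we get
$$
\|L_\infty^r-m_0^{2r}L_k^r\|\lesssim\chi^{\bar r}+V^{\min\{r,1/2\}} .
$$
The choice $h=m_0^{2r}g$ gives the same bound for $\delta$.

**The eigenvalues.** Let $w_N$ consist of the first $N$ coordinates of $w$ in an orthonormal basis. For $\omega\sim\mathcal N(0,2bI_N)$,
$$
k(u,u')e^{-b\|w_N-w_N'\|^2}=\mathbb E_\omega\big[e^{i\langle\omega,w_N\rangle}k(u,u')e^{-i\langle\omega,w_N'\rangle}\big].
$$
The integral operator of this kernel is an average of unitary conjugates of $L_k$. It converges to $L_\infty$ in Hilbert–Schmidt norm as $N\to\infty$.

The sum of the $n$ largest eigenvalues is convex, continuous and unitarily invariant. It is therefore no larger for $L_\infty$ than for $L_k$. Both operators have trace $1$, so for $s<1$,
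$$
n\,\mu_{2n}(L_k)\le\sum_{j>n}\mu_j(L_k)\le\sum_{j>n}\mu_j(L_\infty)\lesssim n^{1-1/s}.
$$
For $s=1$, the trace bound gives $\mu_j(L_k)\le1/j$. Part 1 now follows from Theorem 4.2(2).

**Gaussian inputs.** Here $\chi=(d+1)^{-\vartheta}$ and $V=2\sum_{j>d}j^{-2\vartheta}\asymp d^{1-2\vartheta}$, which gives the stated order.

The operator $L_\infty$ is a tensor product of one-dimensional operators. By [21, Section 4.3.1], as used in [1, Appendix D], the $j$th factor has eigenvalues $(1-B_j)B_j^i$, $i\ge0$, where $0<B_j<1$ and $B_j\asymp j^{-\vartheta}$. Its leading normalized eigenfunction $\phi_j(t)$ is proportional to $e^{-b_jt^2}$, where $b_j\to b$. Its second eigenfunction is odd. Put $c_*=\prod_j(1-B_j)>0$. Then
$$
\operatorname{Tr}L_\infty^s=c_*^s\prod_j(1-B_j^s)^{-1}<\infty\qquad\text{for }s>1/\vartheta,
$$
which gives the eigenvalue condition.

If $(\mu,\phi)$ is a normalized eigenpair of $L_\infty$, then $B\mu^r\phi$ times a unit vector of $\operatorname{ran}P$ is an admissible target. We use two such targets.

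First, take the second eigenfunction in coordinate $d+1$ and the leading one in all other coordinates. The product has eigenvalue $c_*B_{d+1}$ and is orthogonal to all functions of $x$. This gives the lower bound $d^{-2r\vartheta}$.

Second, take $\phi=\prod_j\phi_j$, with eigenvalue $c_*$. With $y_j=b_jj^{-\vartheta}$,
$$
(\mathbb E\phi_j)^2=\frac{\sqrt{1+4y_j}}{1+2y_j}=1-2y_j^2+O(y_j^3).
$$
The squared distance of $\phi$ from the functions of $x$ is $1-\prod_{j>d}(\mathbb E\phi_j)^2\asymp d^{1-2\vartheta}$. This gives the other lower bound.

Finally, testing $L_k-L_\infty$ on the constant function gives, for an independent copy $u'$ of $u$,
$$
\Delta\ge\mathbb Ek(u,u')\Big(1-\prod_{j>d}(1+4bj^{-\vartheta})^{-1/2}\Big)\gtrsim d^{1-\vartheta},
$$
because $\mathbb Ek\ge\mathbb Ek_\infty>0$. ∎

## Appendix B. Proof of Theorem 6.1

As in [1], we compare the network with its linearization. The improvement comes from energy estimates for the parameter drift and the comparison error.

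Write $\theta=\Theta-\Theta_1$, and let $F_\theta(z)$ and $J_\theta(z)$ be the network output and its parameter Jacobian. The symmetric initialization gives $F_0=0$.

**The kernel at initialization.** The kernel $\widetilde K=J_0(z)J_0(z')^\top$ is the average of the $M/2$ independent kernels
$$
\varsigma(b_j^\top z)\varsigma(b_j^\top z')I+z^\top z'\,\varsigma'(b_j^\top z)\varsigma'(b_j^\top z')\,a_ja_j^\top .
$$
Their mean is $k^{\rm NTK}I$. Their integral operators, divided by $\kappa^2$, satisfy Lemma 2.2 with $D=d_2$, and so do the matrices $a_ja_j^\top$. For large $C_0$, with probability at least $1-4e^{-y}$,
$$
\Big\|\frac1M\sum_ja_ja_j^\top\Big\|\le2,\qquad\|L_K-L_\infty\otimes P\|\lesssim\Delta_0+\sqrt{\frac{d_2y\log(2d_2)}M}. \tag{B.1}
$$
Fix such an initialization. The first bound implies $\|J_0(z)\|\le\kappa$ for $\|z\|\le R$.

**Linearization.** In a direction $\zeta=(\zeta_{a_j},\zeta_{b_j})_j$,
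$$
J_\theta\zeta=\frac1{\sqrt M}\sum_j\big[\zeta_{a_j}\varsigma(b_j^\top z)+a_j\varsigma'(b_j^\top z)\,\zeta_{b_j}^\top z\big].
$$
Subtract the same expression at initialization, where $\|a_j\|=\sqrt{d_2}$. Assumption 3 and Cauchy–Schwarz give
$$
\|J_\theta-J_0\|\le\beta\|\theta\|,\qquad\beta=C_\varsigma(2R+R^2)\sqrt{d_2/M}.
$$
Hence $\|F_\theta-J_0\theta\|\le\frac12\beta\|\theta\|^2$ and $\|F_\theta-J_\theta\theta\|\le\frac32\beta\|\theta\|^2$.

**Parameter drift.** Let $\eta$ be the step size and $a=\eta T=\kappa^{-2}\tau^{-1}$. For large $T$ we have $4\eta\kappa^2\le1$. Put $\varrho_t=F_{\theta_t}(z_t)-\mathcal E_2v_t$, so that $\theta_{t+1}=\theta_t-\eta J_{\theta_t}(z_t)^\top\varrho_t$. Suppose that
$$
\beta\|\theta_t\|^2\le1,\qquad\beta\|\theta_t\|\le\kappa. \tag{B.2}
$$
Then $\|J_{\theta_t}\|\le2\kappa$ and $\|J_{\theta_t}\theta_t-\varrho_t\|\le Y+2$. Consequently,
$$
\|\theta_{t+1}\|^2\le\|\theta_t\|^2-\eta\|\varrho_t\|^2+2\eta(Y+2)\|\varrho_t\|
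\le\|\theta_t\|^2-\tfrac\eta2\|\varrho_t\|^2+2\eta(Y+2)^2 .
$$
For large $C_0$, the bound $\|\theta_t\|^2\le2(Y+2)^2a$ implies (B.2). Induction therefore gives, almost surely,
$$
\max_{t\le T+1}\|\theta_t\|^2\le2(Y+2)^2a,\qquad\sum_{t\le T}\eta\|\varrho_t\|^2\le4(Y+2)^2a. \tag{B.3}
$$

**Comparison with kernel SGD.** Let $\theta_t'$ be the SGD iterates of the linear model $J_0\theta'$ on the same samples, with $\theta_1'=0$. Then $\mathcal E_2^*J_0\theta_t'$ is the iterate (4.1) for the kernel $K/\kappa^2$ and the step size $T^{-2r/(2r+1)}$.

Put $D_t=\theta_t-\theta_t'$ and $h_t=F_{\theta_t}-J_0\theta_t$, with all functions evaluated at $z_t$. Then
$$
D_{t+1}=D_t-\eta J_0^\top(J_0D_t+h_t)-\eta(J_{\theta_t}-J_0)^\top\varrho_t .
$$
Since $\eta\|J_0\|^2\le1$,
$$
\|D_t-\eta J_0^\top(J_0D_t+h_t)\|^2\le\|D_t\|^2+\eta\big(\|h_t\|^2-\|J_0D_t\|^2\big)\le\|D_t\|^2+\eta\|h_t\|^2 .
$$
Induction, (B.3) and Cauchy–Schwarz now give
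$$
\|D_{T+1}\|\le\Big(\sum_t\eta\|h_t\|^2\Big)^{1/2}+\beta\sum_t\eta\|\theta_t\|\|\varrho_t\|\lesssim\beta a^{3/2}.
$$
Therefore, uniformly over $\|z\|\le R$,
$$
\|F_{\theta_{T+1}}(z)-J_0(z)\theta_{T+1}'\|^2\lesssim\beta^2(a^2+a^3)\lesssim\frac{d_2\tau^{-3}}M .
$$
Apply Theorem 4.1 to the kernels $K/\kappa^2$ and $k_\infty/\kappa^2$, and use (B.1). This completes the proof. ∎
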